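\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{upright}{0.45\baselineskip}{0.45\baselineskip}
  {\normalfont}{}{\itshape}{:}{0.5em}{}
\theoremstyle{upright}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\hspace*{1em}\textit{Proof: }}
 {\hfill$\blacksquare$\par}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSig}{\boldsymbol\Sigma}

\title{\bfseries An Elementary Proof of Exact Regret-Optimal\\
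Synthesis under Distributional Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit finite-horizon LQR in which the laws of independent
disturbances drift subject to two Gelbrich budgets. Fiechtner and Blanchet
showed that a semidefinite program (SDP) computes exactly an affine
controller with the least worst-case ex-ante regret. Their proof lifts the
means to a matrix variable, justifies the lift by a rank bound, and applies
strong duality twice. We prove the same theorem, under the same hypotheses,
by calculus. We maximize regret plus a logarithmic barrier over the
original moment paths and write down a feasible point of the SDP from the
maximizer. Stationarity gives the covariance constraints and the objective
value. Moving the mean along an ellipse gives the remaining constraint. The
proof uses no lifting, rank bound, or separation or duality theorem. Its
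equality case identifies the worst-case laws.
\end{abstract}

\section{Introduction}\label{sec:intro}

An LQR controller is designed for a disturbance law that is seldom known
exactly. Distributionally robust control responds by minimizing the largest
expected cost over a set of laws \cite{taskesen}. Ex-ante distributionally
robust regret optimization (DRRO) first subtracts, for each law, the cost of
the best causal controller for that law. Fiechtner and Blanchet
\cite{common} solved DRRO over affine policies by a semidefinite program
(SDP) when all stages share one unknown law. In \cite{drift} they let the
law drift, with one budget on the kinetic energy of the moment path and
another on its departure from reference moments. Their main result
\cite[Thm.~2]{drift} is that an SDP remains exact. Their later paper
\cite{journal} returns to the common-law model, which it treats by a lift
and Sion's minimax theorem. To our knowledge, the proof in \cite{drift} is
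the only one available for drifting laws.

The theorem has two sources of difficulty. Nature maximizes a convex
quadratic in the means under two constraints, and the means share both
budgets with covariances that are coupled across time by Bures distances.
The proof in \cite{drift} handles this through four auxiliary programs. It
first lifts the means to a matrix and invokes Pataki's rank bound
\cite{pataki} to show that nothing is lost. It then takes a Lagrange dual,
using joint convexity of the squared Bures distance and a Slater point.
Next it rewrites the covariance problem inside that dual through a
semidefinite representation of the Bures distance, with three families of
coupling matrices. Finally it takes a conic dual, using a second Slater
point.

Here we replace the four programs by one smooth maximization over an open
set of moment paths. The variables of the SDP describe tangent bounds on the
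budgets, so each feasible point bounds the worst-case regret from above. For
the converse, we add $\epsilon$ times a logarithmic barrier to the regret
and take the tangent bound at a global maximizer. It is feasible in the SDP,
and its value exceeds the regret at the maximizer by exactly
$(dT+2)\epsilon$, where $d$ is the disturbance dimension and $T$ the
horizon. None of the five outside results above (the rank bound, the two
duality theorems, and the two facts about the Bures distance) is assumed.
Besides calculus and compactness, we need only the singular value
decomposition and Schur complements.

Several ingredients have earlier sources. The regret formula, the symmetry
argument that removes the policy offset, the Schur complement step, and the
use of the nominal path to bound the policy come from
\cite{common,drift}. Reading multipliers and a gap formula from a barrier is
classical in convex programming \cite{fiacco}, \cite[Ch.~11]{boyd}. The
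tangent bound for one Bures term is a form of the duality of Olkin and
Pukelsheim \cite{olkin}; see Bhatia et al.\ \cite{bhatia} for this and for
the factorization behind it. Polyak \cite{polyak} and Ye and Zhang
\cite{yezhang} proved exactness for homogeneous quadratic problems with two
constraints, by convexity of a joint range and by rank-one decomposition,
respectively. Our ellipse argument adapts the comparison of points on a
sphere used for one constraint by Gay \cite{gay} and Sorensen
\cite{sorensen}, and it works in a plane, as Dines \cite{dines} does. Song
et al.\ \cite{song} use related curves to study local optima under two
constraints. Our contribution is to apply the barrier to the nonconvex
moment problem itself, where it produces all the SDP multipliers at once and
leaves only a one-variable check. Each ingredient is proved below.

\emph{Notation.} We write $\mathbb S^k$ for the symmetric $k\times k$
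matrices, ordered by $\succeq$, and $I$ for the $d\times d$ identity. We set
$\|v\|_M^2=v^\top Mv$ and $\langle A,B\rangle=\tr(A^\top B)$, and
$\|\cdot\|_F$ is the Frobenius norm. Blocks are stacked vertically by $\col$
and diagonally by $\diag$. Unless stated otherwise, $t$ ranges over
$0,\ldots,T-1$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamics and Regret Objective}

The model and all assumptions are those of \cite{drift}. From a known
initial state $x_0$, the state $x_t\in\R^n$ evolves under controls
$u_t\in\R^m$ and disturbances $w_t\in\R^d$ as
\[
 x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t .
\]
A policy $\pi$ incurs, under a joint disturbance law $\mathbb P$, the cost
\[
 J(\pi;\mathbb P)=\E_{\mathbb P}^\pi\Bigl[\sum_t\ell_t(x_t,u_t)
       +x_T^\top Q_Tx_T\Bigr],\qquad
 \ell_t(x,u)=x^\top Q_tx+2x^\top D_tu+u^\top R_tu .
\]
The matrices $Q_t,R_t$ are symmetric and may be indefinite. With the laws
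$\mathcal P_{\mathrm{drift}}$ and the policy classes
$\Pi_{\mathrm{aff}}^w\subset\Pi_{\mathrm c}$ defined below, the problem is
\begin{equation*}\tag{DRRO}\label{eq:drro}
 \inf_{\pi\in\Pi_{\mathrm{aff}}^w}\mathfrak R(\pi),\qquad
 \mathfrak R(\pi)=\sup_{\mathbb P\in\mathcal P_{\mathrm{drift}}}
 \Bigl\{J(\pi;\mathbb P)-\inf_{\pi'\in\Pi_{\mathrm c}}J(\pi';\mathbb P)\Bigr\}.
\end{equation*}
The quantity in braces is the \emph{regret} of $\pi$ under $\mathbb P$.

\subsection{Temporally Coupled Stage-Law Ambiguity}

Fix reference moments $\hat\mu$ and $\hat\Sigma\succ0$, weights $a_t,b_t>0$
and $\eta\ge0$, and radii $\delta_{\mathcal E},\delta_{\mathcal L}>0$. If
$w_t$ has mean $\mu_t$ and covariance $\Sigma_t\succeq0$, put
$z_t=\mu_t-\hat\mu$. We call the pair $z=\col(z_0,\ldots,z_{T-1})$,
$\bSig=(\Sigma_0,\ldots,\Sigma_{T-1})$ a \emph{path}, and we set $z_{-1}=0$
and $\Sigma_{-1}=\hat\Sigma$.

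The squared Gelbrich distance between two moment pairs is the squared
distance between their means plus the squared Bures distance between their
covariances,
\[
 \mathsf B^2(S,S')=\tr\bigl(S+S'-2(S'^{1/2}SS'^{1/2})^{1/2}\bigr).
\]
Like the matrix square root, $\mathsf B^2$ is continuous on positive
semidefinite arguments and smooth on positive definite ones. The
\emph{kinetic energy} and the \emph{reach-and-persistence} functional are
weighted sums of squared Gelbrich distances. With the mean terms collected,
they are
\begin{align*}
 \mathcal E(z,\bSig)&=z^\top Q_Ez+\sum_ta_t\mathsf B^2(\Sigma_t,\Sigma_{t-1}),\\
 \mathcal L(z,\bSig)&=z^\top Q_Lz+\sum_tb_t\mathsf B^2(\Sigma_t,\hat\Sigma)
   +\eta\sum_t\mathsf B^2\Bigl(\sum_{s=0}^t\Sigma_s,(t+1)\hat\Sigma\Bigr),
\end{align*}
where $Q_E,Q_L\succ0$ are the matrices of the quadratic forms
\[
 z^\top Q_Ez=\sum_ta_t\|z_t-z_{t-1}\|^2,\qquad
 z^\top Q_Lz=\sum_tb_t\|z_t\|^2+\eta\sum_t\Bigl\|\sum_{s=0}^tz_s\Bigr\|^2 .
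\]
The unused budgets of a path are
\[
 s_E=\delta_{\mathcal E}^2-\mathcal E(z,\bSig),\qquad
 s_L=\delta_{\mathcal L}^2-\mathcal L(z,\bSig).
\]
The path is \emph{admissible} if $s_E,s_L\ge0$. The \emph{nominal path}
$z=0$, $\Sigma_t=\hat\Sigma$ has $\mathcal E=\mathcal L=0$. The set
$\mathcal P_{\mathrm{drift}}$ consists of the laws of independent,
square-integrable disturbances whose path is admissible. Gaussian laws show
that every admissible path occurs.

\subsection{Policies}

States are observed and each $\Xi_t$ has full column rank, so
$w_0,\ldots,w_{t-1}$ are known at time $t$. A policy in $\Pi_{\mathrm c}$
takes $u_t$ to be a measurable function of these disturbances that is
square-integrable under every law in $\mathcal P_{\mathrm{drift}}$. It
belongs to $\Pi_{\mathrm{aff}}^w$ if these functions are affine.

\section{SDP Reformulation}\label{sec:sdp}

\subsection{Known-Law Controller}

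Let $\bmu=\col(\mu_0,\ldots,\mu_{T-1})$, and let $E_t$ be the block selector
with $E_t\bmu=\mu_t$. Starting from $S_T=Q_T$ and $P_T=0\in\R^{n\times dT}$,
define backward in time
\begin{equation}\label{eq:riccati}
\begin{aligned}
 M_t&=R_t+B_t^\top S_{t+1}B_t, & C_t&=B_t^\top S_{t+1}A_t+D_t^\top,\\
 K_t&=-M_t^{-1}C_t, & S_t&=Q_t+A_t^\top S_{t+1}A_t-C_t^\top M_t^{-1}C_t,\\
 H_t&=-M_t^{-1}B_t^\top G_t, & P_t&=(A_t+B_tK_t)^\top G_t,
\end{aligned}
\end{equation}
where $G_t=S_{t+1}\Xi_tE_t+P_{t+1}$. Throughout, every $M_t$ is assumed
positive definite. The proof of Theorem~\ref{thm:regret} shows that
$u_t=K_tx_t+H_t\bmu$ is optimal when the law is known. Write
$\cH=\col(H_0,\ldots,H_{T-1})$, $\cM=\diag(M_0,\ldots,M_{T-1})$, and
$\bar H_t=H_t\col(I,\ldots,I)$, so that $H_t\bmu=\bar H_t\hat\mu+H_tz$.

\subsection{Derivation of Regret}

If the controls before time $t$ are affine in the past disturbances, then so
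is $x_t$. By induction, the policies in $\Pi_{\mathrm{aff}}^w$ are exactly
those of the form
\begin{equation}\label{eq:policy}
 u_t=K_tx_t+\bar H_t\hat\mu+g_t+\sum_{s<t}F_{ts}(w_s-\hat\mu).
\end{equation}
Here $g=\col(g_0,\ldots,g_{T-1})$, and $F\in\R^{mT\times dT}$ is
\emph{strictly causal}, meaning $F_{ts}=0$ for $s\ge t$. These coefficients
are called $\tilde g,\tilde F$ in \cite{drift}. We write $\mathfrak R(g,F)$
for $\mathfrak R(\pi)$. With $F_{:t}$ the $t$th block column of $F$, set
\[
 \cA_t=F_{:t}^\top\cM F_{:t},\qquad \cB=(F-\cH)^\top\cM(F-\cH).
\]

\begin{theorem}[Regret Representation \cite{drift}]\label{thm:regret}
Under a law in $\mathcal P_{\mathrm{drift}}$ with path $(z,\bSig)$, the
policy \eqref{eq:policy} has regret
\begin{equation}\label{eq:regret}
 \|g+(F-\cH)z\|_{\cM}^2+\sum_t\langle\cA_t,\Sigma_t\rangle .
\end{equation}
\end{theorem}

\begin{pf}
Let $v_t(x)=x^\top S_tx+2x^\top P_t\bmu$. Up to a term independent of
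$(x,u)$, the quantity $\ell_t(x,u)+\E\,v_{t+1}(A_tx+B_tu+\Xi_tw_t)$ equals
\[
 u^\top M_tu+2u^\top(C_tx+B_t^\top G_t\bmu)
 +x^\top(Q_t+A_t^\top S_{t+1}A_t)x+2x^\top A_t^\top G_t\bmu .
\]
By \eqref{eq:riccati}, this is $v_t(x)+\|u-K_tx-H_t\bmu\|_{M_t}^2$ up to
another such term. For $\pi\in\Pi_{\mathrm c}$, the disturbance $w_t$ is
independent of $(x_t,u_t)$. Taking expectations and summing over $t$
therefore gives
\[
 J(\pi;\mathbb P)=\kappa+\sum_t\E\|u_t-K_tx_t-H_t\bmu\|_{M_t}^2
\]
with $\kappa$ independent of $\pi$. The sum vanishes for the affine policy
$u_t=K_tx_t+H_t\bmu$, so it is the regret. Under \eqref{eq:policy}, the
vectors inside the norms stack to $g+(F-\cH)z+F(\mathbf w-\bmu)$, where
$\mathbf w=\col(w_0,\ldots,w_{T-1})$ has mean $\bmu$ and covariance
$\diag(\Sigma_0,\ldots,\Sigma_{T-1})$. This yields \eqref{eq:regret}.
\end{pf}

For $g=0$ the regret is
\[
 \mathcal R_F(z,\bSig):=z^\top\cB z+\sum_t\langle\cA_t,\Sigma_t\rangle .
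\]
The budgets are even in $z$, and the even part of \eqref{eq:regret} is
$\|g\|_{\cM}^2+\mathcal R_F(z,\bSig)$. Hence
\begin{equation}\label{eq:center}
 \mathfrak R(g,F)\ge\|g\|_{\cM}^2+\mathfrak R(0,F).
\end{equation}

\subsection{Tangent Bounds on the Budgets}\label{subsec:tangent}

For $S,S'\succeq0$, take a singular value decomposition
$S^{1/2}S'^{1/2}=O_1\Theta O_2^\top$ and put $X=S^{1/2}O_1$ and
$Y=S'^{1/2}O_2$. Then
\begin{equation}\label{eq:factor}
 XX^\top=S,\quad YY^\top=S',\quad X^\top Y=\Theta,\quad
 \mathsf B^2(S,S')=\tr(S+S'-2\Theta)=\|X-Y\|_F^2 .
\end{equation}
In particular, $\mathsf B(S,S')\ge|\sqrt{\tr S}-\sqrt{\tr S'}|$. The budget
on $\mathcal L$ thus bounds $z$ and every $\Sigma_t$, and the admissible
paths form a compact set.

For $c\ge0$, let
\[
 \cK(c)=\left\{W\in\mathbb S^{2d}:\
 W=\begin{pmatrix}W^{11}&-cI\\-cI&W^{22}\end{pmatrix}\succeq0\right\}.
\]
A \emph{multiplier} is a tuple
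$\omega=(\gamma_E,\gamma_L,\{U_t,V_t,\Lambda_t\}_{t=0}^{T-1})$ with
\begin{equation}\label{eq:multiplier}
 \gamma_E,\gamma_L\ge0,\qquad U_t\in\cK(\gamma_Ea_t),\qquad
 V_t\in\cK(\gamma_Lb_t),\qquad \Lambda_t\in\cK(\gamma_L\eta).
\end{equation}
With $a_T=0$ and $U_T^{22}=0$, define the following linear functions of
$\omega$:
\begin{align*}
 \Gamma&=\gamma_EQ_E+\gamma_LQ_L,\\
 \Omega_t&=\bigl[\gamma_E(a_t+a_{t+1})+\gamma_L(b_t+\eta(T-t))\bigr]I
   -U_t^{11}-U_{t+1}^{22}-V_t^{11}-\sum_{r=t}^{T-1}\Lambda_r^{11},\\
 \Psi&=\gamma_E\delta_{\mathcal E}^2+\gamma_L\delta_{\mathcal L}^2
   +\langle U_0^{22}-\gamma_Ea_0I,\hat\Sigma\rangle
   +\sum_t\bigl\langle V_t^{22}-\gamma_Lb_tI
       +(t+1)(\Lambda_t^{22}-\gamma_L\eta I),\hat\Sigma\bigr\rangle .
\end{align*}

\begin{lemma}[Tangent Bound]\label{lem:tangent}
Every multiplier and every path satisfy
\begin{equation}\label{eq:tangent}
 \gamma_Es_E+\gamma_Ls_L
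 \le\Psi-z^\top\Gamma z-\sum_t\langle\Omega_t,\Sigma_t\rangle .
\end{equation}
Given $\gamma_E,\gamma_L\ge0$ and a path with all $\Sigma_t\succ0$, there
are blocks $U_t,V_t,\Lambda_t$ as in \eqref{eq:multiplier} for which
equality holds at that path.
\end{lemma}

\begin{pf}
For $W\in\cK(c)$, \eqref{eq:factor} gives
\begin{equation}\label{eq:square}
 c\,\mathsf B^2(S,S')-\langle cI-W^{11},S\rangle-\langle cI-W^{22},S'\rangle
 =\tr\left[\begin{pmatrix}X\\Y\end{pmatrix}^{\!\top}W
           \begin{pmatrix}X\\Y\end{pmatrix}\right]\ge0 .
\end{equation}
If $S,S'\succ0$, then $N:=YX^{-1}=X^{-\top}\Theta X^{-1}\succ0$. The matrix
\[
 W=c\begin{pmatrix}N&-I\\-I&N^{-1}\end{pmatrix}\in\cK(c)
\]
annihilates $\col(X,Y)$, so it gives equality in \eqref{eq:square}.

Now add \eqref{eq:square} over the $3T$ Bures terms of
$\gamma_E\mathcal E+\gamma_L\mathcal L$, taking $(W,S,S')$ to be
\[
 (U_t,\Sigma_t,\Sigma_{t-1}),\qquad (V_t,\Sigma_t,\hat\Sigma),\qquad
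 \Bigl(\Lambda_t,\sum_{s=0}^t\Sigma_s,(t+1)\hat\Sigma\Bigr).
\]
In the sum of the inner products, the coefficient of $\Sigma_t$ is
$\Omega_t$, and the terms in $\hat\Sigma$ total
$\gamma_E\delta_{\mathcal E}^2+\gamma_L\delta_{\mathcal L}^2-\Psi$. The mean
terms of $\gamma_E\mathcal E+\gamma_L\mathcal L$ total $z^\top\Gamma z$. So
the right side of \eqref{eq:tangent} exceeds the left by the sum of the $3T$
traces in \eqref{eq:square}. Each trace has its own block $W$, and both
claims follow.
\end{pf}

\subsection{Controller SDP}

We can now state the theorem of Fiechtner and Blanchet. Writing out
\eqref{eq:multiplier}, $\Gamma$, $\Omega_t$, and $\Psi$ turns the program
below into the one displayed in \cite[Thm.~2]{drift}.

\begin{theorem}[Affine DRRO Synthesis \cite{drift}]\label{thm:main}
The SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
 \min_{F,\,\omega}\quad&\Psi\\
 \text{s.t.}\quad&F\text{ strictly causal},\quad
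       \omega\text{ satisfies \eqref{eq:multiplier}},\\
 &\begin{pmatrix}\Gamma&(F-\cH)^\top\\F-\cH&\cM^{-1}\end{pmatrix}\succeq0,
 \qquad
 \begin{pmatrix}\Omega_t&F_{:t}^\top\\F_{:t}&\cM^{-1}\end{pmatrix}\succeq0
 \quad(0\le t<T)
\end{aligned}
\end{equation}
attains its minimum, which equals the optimal value of \eqref{eq:drro}.
Every optimal $F$ gives a DRRO-optimal affine controller
\begin{equation}\label{eq:controller}
 u_t=K_tx_t+\bar H_t\hat\mu+\sum_{s<t}F_{ts}(w_s-\hat\mu).
\end{equation}
Moreover, for each fixed strictly causal $F$, the minimum over $\omega$ is
attained and equals $\mathfrak R(0,F)$.
\end{theorem}

The idea is to use the tangent bound at a nearly worst-case path. A barrier
keeps this path where the budgets are smooth, and it determines the weights
$\gamma_E,\gamma_L$.

\smallskip
\begin{pf}
Fix a strictly causal $F$. By Schur complements, the last line of
\eqref{eq:sdp} says
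\begin{equation}\label{eq:feasible}
 \Gamma\succeq\cB,\qquad\Omega_t\succeq\cA_t\quad(0\le t<T).
\end{equation}
For a feasible $\omega$ and an admissible path, \eqref{eq:tangent} gives
$\mathcal R_F(z,\bSig)\le z^\top\Gamma z+\sum_t\langle\Omega_t,\Sigma_t\rangle\le\Psi$.
Hence $\mathfrak R(0,F)\le\Psi$. We show that this bound is sharp.

\smallskip
\emph{Choice of the multiplier.} For $\epsilon>0$, consider
\[
 \Phi(z,\bSig)=\mathcal R_F(z,\bSig)
   +\epsilon\Bigl(\log s_E+\log s_L+\sum_t\log\det\Sigma_t\Bigr)
\]
on the paths with $s_E,s_L>0$ and all $\Sigma_t\succ0$. These form a bounded
open subset of $\R^{dT}\times(\mathbb S^d)^T$ containing the nominal path.
The function $\Phi$ is smooth there and tends to $-\infty$ at the boundary,
so it has a global maximizer $(z,\bSig)$. At this path, set
\[
 \gamma_E=\epsilon/s_E,\qquad\gamma_L=\epsilon/s_L,
\]
and choose the blocks of $\omega$ by Lemma~\ref{lem:tangent} so that
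\eqref{eq:tangent} is an equality.

With $\omega$ held fixed, the difference of the two sides of
\eqref{eq:tangent} has an extremum at $(z,\bSig)$, so their gradients agree
there. The gradient of the left side is that of
$\epsilon(\log s_E+\log s_L)$. Thus $\nabla\Phi=0$ reads
\begin{equation}\label{eq:stationary}
 \Gamma z=\cB z,\qquad\Omega_t=\cA_t+\epsilon\Sigma_t^{-1}.
\end{equation}
In particular $\Omega_t\succeq\cA_t$, and the equality in \eqref{eq:tangent}
becomes
\begin{equation}\label{eq:gap}
 \Psi=\mathcal R_F(z,\bSig)+(dT+2)\epsilon\le\mathfrak R(0,F)+(dT+2)\epsilon .
\end{equation}

\smallskip
\emph{The mean constraint.} For feasibility, it remains to show that
$D_\mu:=\Gamma-\cB\succeq0$. If $z=0$, this holds because $-2D_\mu$ is the
Hessian of $\Phi(\cdot,\bSig)$ at its maximizer. Let $z\ne0$. Since
$D_\mu z=0$ and $Q_E\succ0$, it suffices to prove $h^\top D_\mu h\ge0$ when
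$h^\top Q_Ez=0$ and $h^\top Q_Eh=z^\top Q_Ez$. On the ellipse
$y=z\cos\theta+h\sin\theta$, the form $y^\top Q_Ey$ is constant, while
\[
 \xi:=y^\top Q_Ly-z^\top Q_Lz=p(\theta)\sin\theta,\qquad
 p(\theta):=2h^\top Q_Lz\cos\theta+(h^\top Q_Lh-z^\top Q_Lz)\sin\theta .
\]
As $p(\pi)=-p(0)$, the function $p$ has a zero $\theta_0$. For $\theta$ near
$\theta_0$ we have $|\xi|\le s_L/2$, so $(y,\bSig)$ lies in the domain of
$\Phi$. Use $\cB=\Gamma-D_\mu$, $D_\mu z=0$, $\gamma_L=\epsilon/s_L$, and
$\log(1-r)\ge-r-r^2$ for $|r|\le1/2$ to obtain
\begin{align*}
 0\ge\Phi(y,\bSig)-\Phi(z,\bSig)
  &=\gamma_L\xi-h^\top D_\mu h\,\sin^2\theta+\epsilon\log(1-\xi/s_L)\\
  &\ge-\bigl(h^\top D_\mu h+\epsilon\,p(\theta)^2/s_L^2\bigr)\sin^2\theta .
\end{align*}
Divide by $\sin^2\theta$ and let $\theta\to\theta_0$ through values with
$\sin\theta\ne0$. This gives $h^\top D_\mu h\ge0$, so $\omega$ is feasible.
Since $\epsilon$ in \eqref{eq:gap} is arbitrary, the infimum of $\Psi$ for
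fixed $F$ is $\mathfrak R(0,F)$.

\smallskip
\emph{Attainment.} Let $(F,\omega)$ be any feasible pair. At the nominal
path, \eqref{eq:tangent} gives
\[
 \gamma_E\delta_{\mathcal E}^2+\gamma_L\delta_{\mathcal L}^2
 +\sum_t\langle\Omega_t,\hat\Sigma\rangle\le\Psi .
\]
Because $\Omega_t\succeq F_{:t}^\top\cM F_{:t}$ and $\cM,\hat\Sigma\succ0$,
an upper bound on $\Psi$ bounds $\gamma_E$, $\gamma_L$, and $F$. It then
bounds the diagonal blocks of $U_t,V_t,\Lambda_t$: each is positive
semidefinite and is either subtracted in some $\Omega_r\succeq0$ or paired
with a positive multiple of $\hat\Sigma$ in $\Psi$. The sublevel sets of
\eqref{eq:sdp} are closed, hence compact. The minimum is therefore attained,
both for fixed $F$ and jointly, and the joint minimum is
$\min_F\mathfrak R(0,F)$. By \eqref{eq:center}, this is the value of
\eqref{eq:drro}, and \eqref{eq:controller} achieves it for every optimal
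$F$.
\end{pf}

\begin{remark}[Two Budgets]
The ellipse holds the first budget fixed, and the zero of $p$ controls the
second. The angle $\theta_0$ need not be small, which is why we take a
global maximizer of $\Phi$. The argument also needs $D_\mu z=0$. A term
linear in $z$, as in the worst-case expected cost discussed in
\cite[Remark~1]{drift}, would destroy this identity.
\end{remark}

\section{Worst-Case Moments and Laws}\label{sec:worst}

The characterization of worst-case laws in \cite[Thm.~3]{drift} follows from
the equality case of Lemma~\ref{lem:tangent}. Fix a policy with $g=0$. If
$\cB$ and all $\cA_t$ vanish, every law has zero regret, so we exclude this
case.

\begin{theorem}[Worst-Case Measure Recovery \cite{drift}]\label{thm:recovery}
Let $\omega$ minimize \eqref{eq:sdp} for the fixed $F$. Then
$(\gamma_E,\gamma_L)\ne(0,0)$, and all worst-case laws have the same
positive definite covariances
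\begin{equation}\label{eq:cov}
 \Sigma_t^\star=\begin{cases}
 (\gamma_Lb_t)^2(V_t^{11})^{-1}\hat\Sigma(V_t^{11})^{-1},&\gamma_L>0,\\
 (\gamma_Ea_t)^2(U_t^{11})^{-1}\Sigma_{t-1}^\star(U_t^{11})^{-1},&\gamma_L=0,
 \end{cases}
\end{equation}
with $\Sigma_{-1}^\star=\hat\Sigma$. A law in $\mathcal P_{\mathrm{drift}}$
with path $(z,\bSig^\star)$ is worst-case if and only if
\begin{equation}\label{eq:mean}
 (\Gamma-\cB)z=0,\qquad\gamma_Es_E=\gamma_Ls_L=0 .
\end{equation}
\end{theorem}

\begin{pf}
If $\gamma_E=\gamma_L=0$, then $\Gamma=0$ and $\Omega_t\preceq0$, and
\eqref{eq:feasible} puts us in the excluded case. Let $\rho(\bSig)$ be
$\sum_t\langle\Omega_t-\cA_t,\Sigma_t\rangle$ plus the $3T$ traces from the
proof of Lemma~\ref{lem:tangent}. Since $\Psi=\mathfrak R(0,F)$, every
admissible path satisfies
\begin{equation}\label{eq:slack}
 \mathfrak R(0,F)-\mathcal R_F(z,\bSig)
 =z^\top(\Gamma-\cB)z+\gamma_Es_E+\gamma_Ls_L+\rho(\bSig),
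\end{equation}
and all summands are nonnegative. A worst-case path exists by compactness,
and at any such path they all vanish. A vanishing trace in \eqref{eq:square}
forces $W\col(X,Y)=0$. Hence $W^{11}X=cY$ and $W^{11}SW^{11}=c^2S'$. If
$c>0$ and $S'\succ0$, it follows that $W^{11}$ is invertible and
$S=c^2(W^{11})^{-1}S'(W^{11})^{-1}\succ0$. Applying this to $V_t$, or
successively to $U_0,U_1,\ldots$, proves \eqref{eq:cov}. In particular
$\rho(\bSig^\star)=0$, so \eqref{eq:slack} vanishes at $(z,\bSig^\star)$
exactly when \eqref{eq:mean} holds.
\end{pf}

The solutions of \eqref{eq:mean} are listed explicitly in \cite{drift} by
diagonalizing $Q_E$ and $Q_L$ simultaneously on $\ker(\Gamma-\cB)$.

\section{Conclusion}

Exactness of the affine DRRO SDP under drift follows from a tangent bound on
the budgets and the optimality of a single barrier maximizer. The same bound
gives attainment and the worst-case laws. The nonconvexity in the means is
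handled by a comparison along one ellipse, so the moment problem need not be
relaxed at any stage.

\end{document}
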